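# Exact Parameter Lifting for Markov Chains

Claude

*Autonomous unpublished manuscript*

### Which Solution Functions Admit a Lossless Abstraction?

**Abstract.** Parameter lifting bounds the reachability probability of a parametric Markov chain on a box of parameter values by letting each state choose its own values. Its error depends on how the chain is written, and not only on the solution function $f$. We ask when some equivalent chain makes lifting exact on all sub-boxes of a closed box at once. We consider finite chains in which each state is affine in a single parameter. Call $f$ non-degenerate if, at each point, its vanishing partial derivatives have independent gradients. For such $f$, the answer is a pointwise test: exact chains exist on all closed boxes in an open parameter box if and only if $\partial_i\partial_jf$ vanishes wherever $\partial_if$ and $\partial_jf$ do. The function need not be monotone in any parameter. If the test fails at an interior point, every equivalent chain with $n$ parametric states errs by $\Omega(1/n^2)$ on some sub-box. For at most two parameters we classify all solution functions, degenerate or not. Our construction gives no bound on the size of the exact chain.

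**Keywords** Parameter Synthesis · Markov Chains · Parameter Lifting · Abstraction · Bernoulli Factories

## 1 Introduction

**Parameter lifting.** A parametric Markov chain (pMC) has transition probabilities that depend on parameters. Its *solution function* maps parameter values to the probability of reaching a target. Junges et al. [1] present two ways to analyse a region of parameter values: computing this function, and *parameter lifting* [2]. Lifting gives every state a private copy of the parameters and solves the resulting Markov decision process (MDP). If the bound is too coarse, the region is split.

**The chain matters.** Two pMCs with the same solution function may have different lifted bounds.

**Example 1.** The running example of [1, Sect. 7] has solution function $(p+q-pq)/(1+q)$. On $[\frac1{10},\frac45]\times[\frac25,\frac7{10}]$ its maximum is $\frac{22}{35}$, whereas lifting returns $\frac{47}{60}$. Now consider the following chain. With probability $q$, a fair coin decides the outcome. Otherwise, a fair coin chooses between starting over and letting a $p$-coin decide the outcome. The solution function is the same. Each parameter now occurs at one state only, so lifting is exact on every region.

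### 1.1 Problem statement

> **The exact lifting problem.** Given a pMC and a box of parameter values, is there a pMC with the same solution function on which parameter lifting is exact for every region in the box?

A positive answer means that, after one preprocessing step, the abstraction never causes a region to be split. The answer is trivially positive if a single transition may carry the whole solution function [3, Sect. 6.1], but then lifting is no longer MDP analysis. We therefore require each state to be affine in one parameter. This class includes the *simple* pMCs, whose transitions are $p$, $1-p$ or constants.

### 1.2 Solution approach

Lifting is exact precisely when states that share a parameter never disagree on whether it should go up or down. If $\partial_if$ vanishes at a point, then all these states must be indifferent there. This forces second derivatives to vanish as well.

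The main work is the converse. We build a chain whose states are small perturbations of $f$. At each coin toss, the chain places a bet that has the sign of the corresponding derivative of $f$. A forecasting argument keeps the accumulated bets small for *every* sequence of outcomes. An algebraic argument confines them to a finite-dimensional space. Together these yield a finite chain.

### 1.3 Overview of the paper

Section 2 fixes notation and Section 3 states the results. Section 4 derives the obstructions. Section 5 reduces the problem to finding a linear certificate. Sections 6 and 7 construct certificates. Section 8 discusses related work and Section 9 concludes.

### 1.4 Contributions of this paper

For the class of chains above, we solve the exact lifting problem for non-degenerate functions of any number of parameters (Theorem 1), and for all functions of at most two parameters (Theorem 2). When the test fails, we give an error bound that no equivalent chain can avoid (Theorem 3). For arbitrary functions we give a less explicit necessary and sufficient condition (Theorem 4).

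## 2 Preliminaries

### 2.1 Basic notation

The parameters are $x_1,\dots,x_d$, and $\mathbf e_i$ is the $i$-th unit vector. A *domain* $K\subset\mathbb R^d$ is a closed box with rational endpoints and non-empty interior. A *region* is any closed box $R\subseteq K$, possibly of lower dimension. For $J\subseteq\{1,\dots,d\}$, the *$J$-slice* through a point of a box is obtained by varying the coordinates in $J$ within that box.

Let $\mathcal O$ be the ring of fractions $P/Q$ with $P,Q\in\mathbb Q[x]$ and $Q$ without zeros on $K$. Let $\mathcal O_J$ consist of its elements that do not depend on any $x_j$ with $j\in J$. For a $\mathbb Q$-space $U$ of functions, $U^{\mathbb R}$ is its real span. We write $f_i=\partial_if$ and $f_{ij}=\partial_i\partial_jf$. A function $h$ *follows* $f_i$ if, at each $x\in K$, the number $h(x)$ is a non-negative multiple of $f_i(x)$.

### 2.2 Elementary pMCs and parameter lifting

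**Definition 1 (Elementary pMC).** A finite pMC is *elementary over $K$* if:

- for each state $s$, all outgoing probabilities $P(s,t)$ are affine functions, with rational coefficients, of one parameter $x_{i(s)}$; and
- throughout $K$ they form a distribution, and each is either identically zero or positive.

A state is *parametric* if one of its outgoing probabilities is non-constant.

Let $V_t(x)$ be the probability of reaching the absorbing target from $t$. The solution function is $f=V_{s_I}$, where $s_I$ is the initial state. We assume $0<f<1$ on $K$, which is automatic when $f$ is non-constant.

Let $S$ be the set of reachable non-target states that can reach the target, and let $S_i=\{s\in S: i(s)=i\}$. The *slope* of $s\in S_i$ is
$$\Delta_s(x)=\sum_t\partial_iP(s,t)\,V_t(x).$$

A *relaxed instantiation* $u$ on $R$ assigns to each $s\in S$ a value $u_s$ in the $i(s)$-th interval of $R$. It induces reachability probabilities $V_t(u)$ and expected numbers $\nu_{t,s}(u)$ of visits to $s$ from $t$. We put $\nu_s=\nu_{s_I,s}$, which is positive. A point $y$ is identified with the relaxed instantiation $u_s=y_{i(s)}$.

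Parameter lifting returns the maximum and the minimum of $V_{s_I}(u)$ over all relaxed instantiations on $R$ [1, Sects. 7.2–7.3]. The following is the performance difference identity [8].

**Lemma 1.** For $t\in S$, $x\in K$ and a relaxed instantiation $u$ on $K$,
$$V_t(u)-V_t(x)=\sum_{s\in S}\nu_{t,s}(u)\,(u_s-x_{i(s)})\,\Delta_s(x).\tag{1}$$
In particular, $f_i(x)=\sum_{s\in S_i}\nu_s(x)\Delta_s(x)$.

*Proof.* Let $P_u$ be the transition matrix under $u$, restricted to $S$. Subtracting the equation systems for $u$ and $x$ shows that $(I-P_u)(V(u)-V(x))$ has entries $(u_s-x_{i(s)})\Delta_s(x)$. Multiply by $(I-P_u)^{-1}=(\nu_{t,s}(u))$. ∎

## 3 Formal Problem Statement and Results

**Definition 2 (Liftable function).** An elementary pMC over $K$ is *exact* if lifting returns $\max_Rf$ and $\min_Rf$ on every region $R\subseteq K$. A function $f$ is *liftable on $K$* if it is the solution function of an exact elementary pMC over $K$.

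The pMC from which $f$ originally came may have arbitrary rational transition functions.

**Definition 3 (Non-degeneracy).** A function $f$ is *non-degenerate* on an open box $\Omega$ if, at each $x\in\Omega$, the gradients $\nabla f_i(x)$ of those $f_i$ with $f_i(x)=0$ are linearly independent.

This is a Morse-type condition. By Sard's theorem, adding almost any linear function to $f$ makes it hold.

**Theorem 1.** *Let $f\in\mathbb Q(x_1,\dots,x_d)$ have no poles and satisfy $0<f<1$ on an open box $\Omega$. Suppose that $f$ is non-degenerate on $\Omega$. Then $f$ is liftable on every domain $K\subset\Omega$ if and only if, for all $x\in\Omega$ and all $i,j$, including $i=j$,*
$$f_i(x)=f_j(x)=0\ \Longrightarrow\ f_{ij}(x)=0.\tag{$*$}$$

The values $V_t$ and their derivatives solve linear equation systems. Hence non-degeneracy and $(*)$ can be posed as SMT queries over the reals without computing $f$.

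**Theorem 2.** *Let $d=2$ and let $f\in\mathcal O$ be non-constant with $0<f<1$ on $K$. Then $f$ is liftable on $K$ if and only if, possibly after swapping the parameters,*

- *$f_2$ has no zero on $K$, and*
- *$f_1=\gamma(x_2)\,w$ for some $\gamma\in\mathbb Q[x_2]$ and some $w\in\mathcal O$ that is positive on $K$.*

Taking $\gamma=0$ covers one parameter: a non-constant $f$ is then liftable exactly when $f'$ has no zero on $K$.

**Theorem 3.** *Let $f\in\mathcal O$ with $0<f<1$ violate $(*)$ at an interior point of $K$. There is $c>0$ such that every elementary pMC over $K$ with solution function $f$ and $n$ parametric states has a region $R$ on which the lifted maximum is at least $\max_Rf+c/n^2$.*

**Example 2.** In Example 1 we have $\partial_pf=(1-q)/(1+q)$ and $\partial_qf=(1-2p)/(1+q)^2$, as Theorem 2 requires. The parametric Knuth–Yao die of [1, Sect. 1] has $f=p(1-p)(1-q)/(1-pq)$. On the curve $1-2p+p^2q=0$ we have $\partial_pf=0$ and $\partial_p^2f\neq0$. So no elementary chain for this die is exact on a domain whose interior meets the curve.

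## 4 Obstructions to Exactness

We first express exactness in terms of slopes.

**Lemma 2 (Coherence).** An elementary pMC is exact if and only if $\Delta_s$ follows $f_i$ for all $i$ and all $s\in S_i$.

*Proof.* Since $f_i=\sum_{S_i}\nu_s\Delta_s$ with $\nu_s>0$, the condition says that no two slopes in $S_i$ ever have strictly opposite signs.

Suppose that two do at $x$. By continuity we may take $x$ interior. Let $R=x+[-\tau,\tau]\mathbf e_i$, and choose $u_s=x_i+\tau\operatorname{sgn}\Delta_s(x)$ for $s\in S_i$. By (1), the lifted maximum is at least
$$f(x)+\tau\sum_{S_i}\nu_s(x)|\Delta_s(x)|-o(\tau).$$
For small $\tau$ this exceeds $\max_Rf=f(x)+\tau|f_i(x)|+o(\tau)$.

Conversely, let $x$ maximise $f$ on $R$. Then $(u_s-x_{i(s)})f_{i(s)}(x)\le0$ for every relaxed instantiation $u$ on $R$ and every $s$. If the slopes follow the derivatives, all terms in (1) are non-positive, so $V_{s_I}(u)\le f(x)$. Minima are symmetric. ∎

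**Example 3.** Consider $f=(1+g)/6$ with
$$g=x_1+2x_3+3x_1x_2-x_1x_3+x_2x_3-2x_1x_2x_3.$$
On $[0,1]^3$, each $f_i$ vanishes on exactly one edge and has non-zero gradient there. These edges are $\{x_2=0,x_3=1\}$, $\{x_1=x_3=0\}$ and $\{x_1=x_2=1\}$. They are pairwise disjoint, and $f_{ii}=0$. By Theorem 1, $f$ is liftable on a slightly larger cube $K$, on which every $f_i$ changes sign.

Although $f$ is a polynomial, every exact elementary chain for it over $K$ has cycles. Indeed, in an acyclic chain take a last state with non-zero slope. Its successors have constant values, so its slope is a non-zero constant. Lemma 2 would then make some $f_i$ zero-free.

*Proof of Theorem 3.* Let $f_i(x)=f_j(x)=0$ and $H=f_{ij}(x)\neq0$. Let $\rho$ be the distance from $x$ to the boundary of $K$. Every non-zero transition function $\ell$ is affine and positive on $K$, so $|\ell'|\le\ell(x)/\rho$.

By the all-minors matrix-tree theorem [9], $\nu_s$ is a quotient of two sums of products of transition probabilities. Each product contains at most one outgoing probability of each state. Consequently
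$$|\partial_k\nu_s(x)|\le\frac{2n}{\rho}\,\nu_s(x)\quad\text{for all }k.$$
Moreover, if all $|u_t-x_{i(t)}|\le\tau\le\rho/(4n)$, then
$$\nu_s(u)\ge\Big(\frac{1-\tau/\rho}{1+\tau/\rho}\Big)^n\nu_s(x)\ge\frac{\nu_s(x)}2.$$

Put $\Gamma=\sum_{s\in S_i\cup S_j}\nu_s(x)|\Delta_s(x)|$. Apply (1) with $u=y$ and differentiate in $y_i$ and $y_j$ at $y=x$. This gives
$$H=\sum_{S_i}\partial_j\nu_s(x)\Delta_s(x)+\sum_{S_j}\partial_i\nu_s(x)\Delta_s(x),$$
so $\Gamma\ge\rho|H|/(4n)$.

Let $R_\tau$ vary coordinates $i,j$ of $x$ by at most $\tau$. Choose $M\ge|H|$, depending only on $f,K,x$, such that $\max_{R_\tau}f\le f(x)+M\tau^2$ for $\tau\le\rho$. Set $\tau=\rho|H|/(16Mn)$. Moving each $u_s$, $s\in S_i\cup S_j$, by $\tau$ in the direction of its slope yields a value of at least
$$f(x)+\tau\Gamma/2\ge f(x)+2M\tau^2.$$
The error is therefore at least $M\tau^2=\rho^2H^2/(256Mn^2)$. ∎

This also proves necessity in Theorem 1.

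**Remark 1.** The *locally monotone* pMCs of [1] allow multilinear transition functions over a common multilinear denominator at each state. The case $i=j$ of Theorem 3 extends to them, with denominators taken positive on $K$. Fix all other parameters, multiply each row by a small multiple of its denominator, and put the remaining mass on a self-loop. The rows become affine, the values $V_t(u)$ are unchanged, and the proof did not use rational coefficients. The case $i\ne j$ does not extend, since one such state realises $x_1x_2+(1-x_1)(1-x_2)$.

## 5 From Certificates to Chains

This section removes the probabilistic constraints from the problem.

**Definition 4 (Certificate).** A *certificate* for $f$ consists of

- finite-dimensional $\mathbb Q$-spaces $W_1,\dots,W_d\subseteq W\subset\mathcal O$ with $1,f\in W$ and $x_iW_i\subseteq W$, and
- open convex cones $C_i\subseteq W_i^{\mathbb R}$ whose elements follow $f_i$.

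For every $y\in K$, the linear map
$$L_y:\mathbb R\times\prod_iW_i^{\mathbb R}\to W^{\mathbb R},\qquad L_y(c,h)=c+\sum_i(x_i-y_i)h_i,$$
must satisfy:

- **(C1)** $L_y$ is surjective;
- **(C2)** $f\in L_y(\mathbb R\times\prod_iC_i)$.

Fix rational bases and declare them orthonormal. Where (C1) holds, $\Lambda_y=L_y^\top(L_yL_y^\top)^{-1}$ is a continuous right inverse. A solution $\sigma$ of (C2) at $y_0$ then extends to the solution
$$\sigma+\Lambda_y(f-L_y\sigma)\tag{2}$$
for all nearby $y$. In particular, *the set of $y$ at which (C1) and (C2) both hold is open in $K$.*

**Theorem 4.** *A function $f\in\mathcal O$ with $0<f<1$ on $K$ is liftable on $K$ if and only if it has a certificate.*

*Proof.* Given an exact chain, let $W$ be spanned by $1$ and the $V_t$. Let $W_i$ be spanned by the slopes in $S_i$, and let $C_i$ consist of their combinations with strictly positive coefficients. For $s\in S_i$ we have
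$$x_i\Delta_s=V_s-\sum_tP(s,t)|_{x_i=0}V_t\in W.$$
Identity (1) with $u=y$ gives (C1) and (C2). By Lemma 2, the elements of $C_i$ follow $f_i$.

Conversely, suppose that a certificate is given.

*Choosing the bets.* Glue the local solutions (2) by a partition of unity in $y$, and add $\Lambda_y(2z)$. For some $\varepsilon>0$ we obtain continuous functions $c(z,y)$ and $h_i(z,y)\in C_i$, defined for $y\in K$ and $z\in W^{\mathbb R}$ with $|z|\le\varepsilon$, such that
$$f+2z=c+\sum_i(x_i-y_i)h_i,\qquad 0<c<1.\tag{3}$$
The bounds on $c$ hold for small $\varepsilon$ because $c=f(y)+2z(y)$. For $X\in\mathbb R^d$, put $\xi_X=\sum_i(X_i-y_i)h_i$.

*Choosing the forecast.* Fix $z$. By Brouwer's theorem, the map
$$y\mapsto\operatorname{proj}_K\big(y+(\langle z,h_i(z,y)\rangle)_i\big)$$
has a fixed point. At this point, $\langle z,\xi_X\rangle\le0$ for all $X\in K$.

The $h_i$ are uniformly bounded. So there are a rational box $K'=\prod_i[a_i,b_i]$ with $K$ in its interior and a constant $M$, both independent of $z$, such that
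$$\langle z,\xi_X\rangle<\varepsilon^2/2,\qquad|\xi_X-z|<M\qquad\text{for all vertices }X\text{ of }K'.\tag{4}$$
If $z\in W$, we may take $y,c,h$ rational. First perturb $y$. Then use that rational solutions are dense among the solutions of the rational linear system (3). All other requirements are open conditions.

*Making the state space finite.* Choose a rational $\theta\in(0,\frac12)$ with $\theta M^2\le\varepsilon^2/2$, and put $z_X=z+\theta(\xi_X-z)$. By (4),
$$|z_X|^2\le(1-2\theta)|z|^2+\theta\varepsilon^2+\theta^2M^2\le(1-\theta/2)\varepsilon^2.$$
Choose a finite set $E\subset W$ in the $\varepsilon$-ball that contains $0$ and whose convex hull contains the ball of radius $\varepsilon\sqrt{1-\theta/2}$. For each $z\in E$, fix rational $y,c,h$ as above. Each $z_X$ is then a rational convex combination of points of $E$.

*The chain.* Put $\eta=\theta/(1+\theta)$ and start in $0\in E$. From $z\in E$, run the following round.

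1. For $i=1,\dots,d$ in turn, draw $X_i=b_i$ with probability $(x_i-a_i)/(b_i-a_i)$, and $X_i=a_i$ otherwise. Thus $X_i$ has mean $x_i$.
2. Move to the target with probability $\eta c$ and to a sink with probability $\eta(1-c)$. With probability $1-\eta$, move to a random element of $E$ with mean $z_X$.

This pMC is elementary over $K$. We claim that the state $(z,X_1,\dots,X_k)$ has value
$$f+z+\eta\sum_{i\le k}(X_i-x_i)h_i.\tag{5}$$
These functions satisfy the equations for step 1, as $X_i$ has mean $x_i$. For $k=d$, equation (3) turns (5) into
$$f+z+\eta(\xi_X+c-f-2z)=\eta c+(1-\eta)(f+z_X),$$
which is the equation for step 2. Each round terminates with probability $\eta$, so the solution is unique and the claim follows.

Hence the solution function is $f$. The state that draws $X_i$ has slope $\eta h_i$, which follows $f_i$. All other slopes vanish. By Lemma 2, the chain is exact. ∎

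**Remark 2.** The chain is simple in the rescaled parameters $(x_i-a_i)/(b_i-a_i)$. If $K=[0,1]^d$, each rescaled coin is a mixture of an $x_i$-coin and constants. We then obtain an exact simple pMC in the original parameters.

## 6 Certificates for Non-degenerate Functions

We now prove sufficiency in Theorem 1. Throughout this section, $f$ is non-degenerate and satisfies $(*)$ on $\Omega$, and $K\subset\Omega$ is a domain. We first study the zeros of the derivatives. We then construct the functions that serve as bets, and finally select a finite-dimensional space of them.

### 6.1 Zeros of the derivatives

Let $Z_J=\{x\in\Omega:f_j(x)=0\text{ for all }j\in J\}$, and write $Z_j$ for $Z_{\{j\}}$.

**Lemma 3.** $Z_J$ is a union of $J$-slices of $\Omega$, and $f$ is constant on each of them.

*Proof.* By non-degeneracy, $Z_J$ is a closed submanifold of $\Omega$. By $(*)$, each $\mathbf e_j$ with $j\in J$ is tangent to it. So the flow of $\mathbf e_j$ preserves $Z_J$, and $f_j=0$ along this flow. ∎

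Let $I(x)=\{i:f_i(x)=0\}$. The *fibre* of $x\in K$ is the $I(x)$-slice of $K$ through $x$. By Lemma 3, $I$ is constant on each fibre. Hence the fibres partition $K$, and $f$ and the signs of all $f_i$ are constant on each of them.

The next lemma is a policy improvement theorem for $f$.

**Lemma 4.** For all $x,y\in K$ there are $\lambda_i>0$ with $f(y)-f(x)=\sum_i\lambda_i(y_i-x_i)f_i(x)$.

*Proof.* This is clear if the terms $(y_i-x_i)f_i(x)$ take both signs. By symmetry, it remains to show the following: if all terms are non-negative, then $f(y)\ge f(x)$, with equality exactly when all terms vanish.

We use induction on the number $k$ of coordinates in which $x$ and $y$ differ. If $f_i(x)=0$ for such a coordinate, replace $x_i$ by $y_i$. This stays in the fibre and reduces $k$. So assume that all $k$ terms are positive. For $k=1$, Lemma 3 shows that the relevant derivative has no zero on the segment, and the claim follows.

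Let $k\ge2$, and suppose that $f(y)\le f(x)$. Let $B$ be the box spanned by $x$ and $y$. By induction, every vertex of $B$ other than $x,y$ has a larger value than $x$, and hence than $y$. Let $w$ have the least value among these vertices.

Induction applied to $(w,x)$ shows that some $(x_i-w_i)f_i(w)$ is negative. By the case $k=1$, changing $w_i$ to $x_i$ lowers the value. The resulting vertex must therefore be $x$. Likewise, $w$ is adjacent to $y$. Thus $k=2$, say with coordinates $i,j$.

Both remaining vertices are higher than both $x$ and $y$. So $f_i$ takes both signs on $B$, and hence vanishes on a line in direction $i$ across $B$. The same holds for $j$. The two lines meet in $Z_{\{i,j\}}$, so $f$ is constant on $B$. This is a contradiction. ∎

### 6.2 Flat functions

From now on, "on $Z_J$" means on the part of $Z_J$ in some open box around $K$. Fix a rational point $x^\circ\in K$. Let $x^J$ be $x$ with $x_j$ replaced by $x_j^\circ$ for all $j\in J$. For $g\in\mathcal O$, define $g^J\in\mathcal O_J$ by $g^J(x)=g(x^J)$.

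**Definition 5 (Flat function).** A function $g\in\mathcal O$ is *flat* if $\partial_jg=0$ on $Z_j$ for every $j$. Let $\mathcal A$ be the algebra of flat functions, and let $\mathcal A_i=\mathcal A\cap f_i\mathcal O$.

Equivalently, $g$ is flat if $g=g^J$ on $Z_J$ for all $J$. Flat functions are constant on fibres, and $f$ is flat. Moreover, $\mathcal A_i$ is an ideal of $\mathcal A$ and $x_i\mathcal A_i\subseteq\mathcal A_i$.

**Lemma 5 (Division).** Let $J,L$ be disjoint. If $g\in\mathcal O$ vanishes on $Z_{J\cup\{l\}}$ for every $l\in L$, then $g=w\prod_{l\in L}f_l$ on $Z_J$ for some $w\in\mathcal O$.

*Proof.* Let $\mathfrak a\subseteq\mathcal O$ be the ideal generated by $\prod_Lf_l$ and the $f_j$ with $j\in J$. We show that $g\in\mathfrak a$.

At any $p\in K$, the vanishing derivatives of $f$ are part of an analytic coordinate system. In these coordinates, the hypothesis shows that $g$ lies in the ideal generated by $\mathfrak a$ in the power series ring at $p$.

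The completion of a Noetherian local ring is faithfully flat [16]. So there is a real polynomial $a$ with $a(p)\ne0$ such that $ag$ lies in the ideal generated by $\mathfrak a$ in $\mathcal O^{\mathbb R}$. Expanding coefficients in a $\mathbb Q$-basis of $\mathbb R$, we can take $a$ rational and $ag\in\mathfrak a$. By compactness, finitely many such $a$ have no common zero on $K$. The sum of their squares is a unit of $\mathcal O$. ∎

The derivatives $f_i$ need not be flat, but they can be rescaled to be so.

**Lemma 6.** For each $i$ there is a flat function $\delta_i=v_if_i$ with $v_i\in\mathcal O$ positive on $K$.

*Proof.* Process the non-empty sets $J\not\ni i$ in order of non-increasing size. We maintain a function $g=vf_i$, with $v>0$ on $K$, such that $g=g^{J'}$ on $Z_{J'}$ for every processed $J'$. For sets containing $i$, this identity is automatic. Initially $v=1$.

At step $J$, the difference $g^J-g$ vanishes on $Z_{J\cup\{l\}}$ for each $l\notin J$. Put $\Pi=\prod_{l\notin J\cup\{i\}}f_l$. By Lemma 5, $g^J-g=w\Pi f_i$ on $Z_J$ for some $w\in\mathcal O$. Replace $v$ by
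$$v'=v+w\Pi+M\Pi^2\sum_{j\in J}f_j^2,\qquad M\in\mathbb N.$$
The new function $v'f_i$ equals $g^J$ on $Z_J$. It equals $g$ on $Z_l$ for every $l\notin J$, and hence on all earlier $Z_{J'}$. So the required identities hold.

For $v'$ to be positive on $K$ when $M$ is large, it suffices that $v+w\Pi>0$ wherever $\Pi^2\sum_Jf_j^2$ vanishes on $K$. This is clear where $\Pi=0$. On $Z_J$ we have
$$(v+w\Pi)f_i=v^Jf_i^J.$$
At a point of $Z_J\setminus Z_i$, the function $f_i$ has no zero on the $J$-slice, by Lemma 3. Hence $f_i^J/f_i>0$ there, and so $v+w\Pi>0$.

At a point $x\in Z_{J\cup\{i\}}$, non-degeneracy and continuity give $v+w\Pi\ge0$. The tangent spaces of $Z_J$ at $x$ and $x^J$ coincide. By $(*)$, $\nabla f_i^J(x)=\nabla f_i(x^J)$, and by non-degeneracy this vector is not normal to $Z_J$. So the right-hand side has a simple zero along $Z_J$. This excludes $v+w\Pi=0$ at $x$. ∎

Put $\pi_J=\prod_{j\notin J}\delta_j$. For $u\in\mathcal O_J$, the product $\pi_Ju$ is flat. Indeed, it vanishes on $Z_j$ for $j\notin J$, and $u$ does not depend on $x_j$ for $j\in J$.

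**Lemma 7 (Expansion).** Every flat $g$ can be written as $\sum_J\pi_Ju_J$ with $u_J\in\mathcal O_J$. If $g$ vanishes on $Z_J$ for all $J$ in an upward-closed family, we can take $u_J=0$ for these $J$.

*Proof.* Process all sets $J$ so that supersets come first, starting with the given family. We maintain a flat remainder $g$ that vanishes on all processed $Z_{J'}$.

At step $J$, Lemma 5 gives $g=\pi_Jw$ on $Z_J$. We take $w=0$ if $g$ already vanishes there. Since $g$ and $\pi_J$ are flat, also $g=\pi_Jw^J$ on $Z_J$. Subtract $\pi_Jw^J$. This function vanishes on every earlier $Z_{J'}$, because $J'\not\subseteq J$. After the step $J=\emptyset$, the remainder is zero. ∎

### 6.3 Decompositions

Fix $y\in K$ and put $N_y=\sum_i(x_i-y_i)\mathcal A_i^{\mathbb R}$. Let $u=P/Q\in\mathcal O_J$, with $P,Q$ polynomials in the variables outside $J$. Taylor expansion of $P-u(y)Q$ at $y$ gives
$$\pi_Ju-u(y)\pi_J=\sum_{j\notin J}(x_j-y_j)\,\pi_J\frac{P_j}{Q}\ \in N_y.\tag{6}$$
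Here the $P_j$ are real polynomials in the same variables, of degree less than $\max(\deg P,\deg Q)$.

**Lemma 8.** $N_y=\{g\in\mathcal A^{\mathbb R}:g(y)=0\}$.

*Proof.* Elements of $N_y$ vanish at $y$, so it suffices to show that $\mathcal A^{\mathbb R}/N_y$ has dimension at most one. By Lemma 7 and (6), this quotient is spanned by the $\pi_J$. Put $I=I(y)$.

For $k\in L$, the flat function $\pi_Lf_k^L$ vanishes on $Z_J$ whenever $J$ is not a proper subset of $L$. Lemma 7 gives
$$\pi_Lf_k^L=\sum_{J\subsetneq L}\pi_Ju_{k,J},\qquad u_{k,J}\in\mathcal O_J.\tag{7}$$
Therefore
$$f_k(y^L)\,\pi_L\equiv\sum_{J\subsetneq L}u_{k,J}(y)\,\pi_J\pmod{N_y}.\tag{8}$$
If $L\not\subseteq I$, then $y^L\notin Z_L$ by Lemma 3, so $f_k(y^L)\ne0$ for some $k\in L$. Repeated use of (8) shows that the $\pi_J$ with $J\subseteq I$ span the quotient.

We now show, by induction on $|L|$, that $\pi_J\in N_y$ whenever $J\subsetneq L\subseteq I$. The left-hand side of (8) is zero, and the induction hypothesis removes all terms with $|J|\le|L|-2$. Thus
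$$\sum_{i\in L}u_{k,L\setminus\{i\}}(y)\,\pi_{L\setminus\{i\}}\in N_y\qquad(k\in L).$$
Divide (7) by $\pi_L$ and take gradients at $y$. As $\delta_i(y)=0$ for $i\in L$, and using $(*)$, we obtain
$$\nabla f_k(y^L)=\sum_{i\in L}u_{k,L\setminus\{i\}}(y)\,\nabla\delta_i(y).$$
The left-hand sides are linearly independent, so the coefficient matrix is invertible. Hence every $\pi_{L\setminus\{i\}}$ lies in $N_y$, which completes the induction. The quotient is therefore spanned by $\pi_I$. ∎

A *decomposition* is a tuple $h_i\in\mathcal A_i^{\mathbb R}$ with $f-f(y)=\sum_i(x_i-y_i)h_i$. One exists by Lemma 8. Its *ratios* $r_i=h_i/\delta_i$ belong to $\mathcal O^{\mathbb R}$.

**Lemma 9.** There is a decomposition whose ratios are all positive on $K$.

*Proof.* We first achieve positivity on a single fibre $F$. Let $I$ be the value of $I(\cdot)$ on $F$, and let $h$ be any decomposition.

*Case $y\notin F$.* Pick $p\in F$. By Lemma 4 there are $\lambda_i>0$ such that the flat function
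$$e=f-f(y)-\sum_i\lambda_i(x_i-y_i)\delta_i$$
vanishes at $p$, and hence on $F$. Choose $j\notin I$ with $p_j\ne y_j$. Put
$$\kappa=\frac{\delta_j}{(p_j-y_j)\delta_j(p)},\qquad\chi=(x_j-y_j)\kappa.$$
Then $\chi$ is flat and equals $1$ on $F$. Define
$$h_i'=\lambda_i\delta_i+(1-\chi)(h_i-\lambda_i\delta_i)+[i=j]\,\kappa e.$$
We have $\sum_i(x_i-y_i)h_i'=(f-f(y)-e)+(1-\chi)e+\chi e$. So $h'$ is a decomposition, and its ratios on $F$ are the $\lambda_i$.

*Case $y\in F$.* We show that $h$ itself works. Differentiating the decomposition gives
$$\nabla f=h+\sum_k(x_k-y_k)\nabla h_k.$$
Hence $h(y)=\nabla f(y)$, and by flatness $h=\nabla f(y)$ on $F$.

For $j\ne i$, the quotient rule gives $\partial_jr_i=0$ on $Z_j\setminus Z_i$, which is dense in $Z_j$. So on $F$, the ratio $r_i$ depends only on $x_i$. If $i\notin I$, it is constant on $F$, with value $f_i(y)/\delta_i(y)>0$.

If $i\in I$, it suffices to consider points $x=y+\tau\mathbf e_i$ of $F$. There,
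$$\tau\,r_i(x)v_i(x)\nabla f_i(x)=\nabla f(x)-\nabla f(y)=\int_0^\tau\nabla f_i(y+\sigma\mathbf e_i)\,d\sigma.$$
Along this line, $\nabla f_i$ is a non-zero normal to the cylinder $Z_i$. So it equals $\mu(\sigma)\nabla f_i(y)$ with $\mu$ continuous and positive. Hence $r_i(x)v_i(x)\mu(\tau)$ is the mean of $\mu$ between $0$ and $\tau$, and $r_i(x)>0$. Continuity covers $\tau=0$.

*Gluing.* The map $\Phi=(\delta_j,x_j\delta_j)_{j\le d}$ is constant on fibres. It also separates them. Indeed, if $x'$ is outside the fibre of $x$, then $x'_j\ne x_j$ for some $j$ with $\delta_j(x)\ne0$.

For each fibre $F$, take the decomposition found above, and let $U_F\supseteq F$ be the open subset of $K$ on which its ratios are positive. The complements of the compact sets $\Phi(K\setminus U_F)$ form an open cover of $\Phi(K)$. Take a finite subordinate partition of unity $(\psi_k)$, with corresponding decompositions $h^{(k)}$. Then $\sum_k(\psi_k\circ\Phi)\,r_i^{(k)}>0$ on $K$ for every $i$.

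By Stone–Weierstrass, we can replace the $\psi_k$ by polynomials with sum $1$ and keep these inequalities. Now $\psi_k\circ\Phi\in\mathcal A^{\mathbb R}$, so $\sum_k(\psi_k\circ\Phi)h^{(k)}$ is the required decomposition. ∎

### 6.4 Reduction to finite dimension

*Proof of Theorem 1.* Necessity was shown in Section 4. For sufficiency, enumerate the rational polynomials without zeros on $K$ as $Q_1,Q_2,\dots$. Let $U_J(m)$ consist of the fractions $P/(Q_1^J\cdots Q_m^J)$, where $P$ is a rational polynomial in the variables outside $J$ and $\deg P\le m+\sum_{l\le m}\deg Q_l$. These spaces are finite-dimensional, contain $1$, increase with $m$, and exhaust $\mathcal O_J$. Define
$$W(m)=\sum_J\pi_JU_J(m),\qquad W_i(m)=\{h\in W(m)\cap\mathcal A_i:x_ih\in W(m)\},$$
$$C_i(m)=\{h\in W_i(m)^{\mathbb R}:h/\delta_i>0\text{ on }K\}.$$
By Lemma 7, $W(m)$ exhausts $\mathcal A$ and $W_i(m)$ exhausts $\mathcal A_i$. Each $C_i(m)$ is an open convex cone whose elements follow $f_i$. We consider only $m$ with $f\in W(m)$.

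For $u\in U_J(m)$, the functions $\pi_JP_j/Q$ in (6) lie in $W_j(m)^{\mathbb R}$. Therefore (C1) holds at $y$ if and only if the finitely many functions $\pi_J$ lie in the image of $L_y$.

Let $Y_m$ be the set of $y\in K$ at which (C1) and (C2) hold for these spaces. By the last observation, $Y_m$ increases with $m$. It is open by Section 5. By Lemmas 8 and 9, every $y$ lies in some $Y_m$. Compactness gives $Y_m=K$ for some $m$, and Theorem 4 completes the proof. ∎

## 7 Two Parameters

With two parameters, degenerate zeros can be handled directly. We use the following fact: *if $g\in\mathcal O$, $\gamma\in\mathbb Q[x_2]$ and $|g|\le C|\gamma|$ on $K$, then $g\in\gamma\mathcal O$.* This is trivial for $\gamma=0$. Otherwise, each irreducible factor of $\gamma$ with a root in the $x_2$-interval of $K$ divides the numerator of $g$ with at least the same multiplicity. The other factors are units of $\mathcal O$.

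*Proof of Theorem 2.* Take an exact chain, and let $x\neq y$ differ only in coordinate $i$. By (1),
$$\frac{f(y)-f(x)}{y_i-x_i}=\sum_{s\in S_i}\nu_s(y)\Delta_s(x).$$
The $\nu_s$ lie between positive constants on $K$. By Lemma 2, this quotient therefore lies between two fixed positive multiples of $f_i(x)$. By symmetry, the same holds for $f_i(y)$. So $f_i(x)$ and $f_i(y)$ have the same sign and are uniformly comparable.

If both derivatives have zeros, they vanish on two lines that cross. At the crossing all slopes vanish, so $f$ is constant by (1). Hence we may assume that $f_2$ has no zero. Let $\gamma$ be the numerator of $f_1(x_1^\circ,x_2)$, with the denominator chosen positive. Comparability and the fact above give $f_1=\gamma w$ with $w>0$.

Conversely, assume the stated form. With $U_J(m)$ as in Section 6.4, let
$$W=U_{\{1\}}(m)+\gamma U_\emptyset(m),\quad W_1=\{h\in W\cap\gamma\mathcal O:x_1h\in W\},\quad W_2=\{h\in W:x_2h\in W\}.$$
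Let $C_1\subseteq W_1^{\mathbb R}$ consist of the elements $\gamma u$ with $u\in\mathcal O^{\mathbb R}$ positive on $K$. Let $C_2=\{h\in W_2^{\mathbb R}:hf_2>0\text{ on }K\}$.

Since $|f-f^{\{1\}}|\le C|\gamma|$, we have $f\in W$ and $\gamma\in U_{\{1\}}(m)$ for large $m$. Then (C1) holds at every $y$, by Taylor expansion of numerators and the identity
$$\gamma u-\gamma(y)u(y)=\gamma\,(u-u(y))+u(y)\,(\gamma-\gamma(y)).$$

Fix $y$, and write $f-f(y)=\sum_i(x_i-y_i)h_i$ with $h_1=\gamma u_1$ and $h_2=a(x_2)+\gamma u_2$. For any function $\omega$, the pair
$$\gamma\big(u_1+(x_2-y_2)\omega\big),\qquad h_2-(x_1-y_1)\gamma\omega\tag{9}$$
satisfies the same identity. Choose the continuous function
$$\omega=\frac{u_2(x_1,x_2)-u_2(y_1,x_2)}{x_1-y_1}.$$
The second entry of (9) becomes $h_2(y_1,x_2)$. This is a difference quotient of $f(y_1,\cdot)$, so it has the strict sign of $f_2$. The first entry becomes the difference quotient of $f$ in $x_1$, which is $\gamma$ times an average of $w$. So $u_1+(x_2-y_2)\omega>0$, unless $\gamma=0$, in which case $C_1=\{0\}$ and there is nothing to check.

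Approximating $\omega$ uniformly by a polynomial preserves these strict signs. This gives (C2) at $y$ for large $m$. Compactness and Theorem 4 finish the proof as before. ∎

**Example 4.** Non-degeneracy cannot be dropped from Theorem 1. Near the origin, $f=\frac12+x_2(1+x_1^3/3+x_1x_2^2)$ has $f_2>0$ and $f_1=x_2(x_1^2+x_2^2)$. It satisfies $(*)$. By Theorem 2, it is not liftable on any domain around the origin.

## 8 Related Work and Discussion

**Tightening transformations.** The closest work is by Heck et al. [3]. They define transformations that preserve the solution function and tighten the lifted bounds, and they give an effective one that produces polynomial transitions. Engelen et al. [5] simplify pMCs before lifting by collapsing states of equal value. Neither paper characterises which solution functions admit exact lifting. Our results do so for elementary chains, within the scope of Theorems 1 and 2.

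**Monotonicity.** The slope $\Delta_s$ is the local derivative of Spel et al. [4]. They prove that if the slopes of a parameter share one sign on a region, then $f$ is monotone in it. Theorem 1 contains a converse up to equivalence. If no $f_i$ vanishes on $K$, then some equivalent chain satisfies their condition for all parameters at once. Example 3 shows that exact lifting extends beyond monotonicity.

**Robust MDPs.** Lifting is a rectangular relaxation. Grand-Clément et al. [6] characterise the uncertainty sets for which this relaxation is exact for all rewards, using a simultaneous solvability property. Lemma 2 is close in spirit. Our question differs in that the objective is fixed and the chain may change.

**Bernoulli factories.** Mossel and Peres [7] show that finite automata tossing a $p$-coin realise exactly the rational functions from $(0,1)$ to $(0,1)$ with rational coefficients. Their constructions impose no sign conditions on the slopes. Meeting these conditions is the difficulty in Sections 5–7.

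**Techniques.** The fixed-point step in Theorem 4 comes from deterministic calibration [12] and defensive forecasting [13], and the norm estimate is Blackwell's approachability argument [11]. Using the vertices of an invariant polytope as states is standard in positive realisation theory [15]. Lemma 4 adapts the reduction to two-dimensional faces that is known for completely unimodal functions [14]. The perturbation estimate in Theorem 3 is of the type studied by O'Cinneide [10].

## 9 Conclusion and Future Work

For non-degenerate solution functions and elementary chains, there is just one obstruction to exact parameter lifting: a second derivative that is non-zero where the corresponding first derivatives vanish. Without it, all error on a given domain can be removed by rewriting the chain. With it, no finite rewriting removes the error.

**Future work.** Our construction relies on compactness and gives no size bound, so it is not yet a practical preprocessing step. We do not know whether the rate $1/n^2$ in Theorem 3 is attained. For degenerate functions of three or more parameters, Theorem 4 is our only general characterisation. A full classification for states with multilinear transitions also remains open.
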